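# How Many Random Bit Sequences Does Neural Collapse Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural collapse (NC) has been used to fix the output layer of neural receivers that detect $I$ bits at once. Its optimality is known when all $2^I$ bit sequences occur equally often, whereas a receiver is trained on $N\ll 2^I$ random sequences. We solve the layer-peeled model for such data as $I\to\infty$. For vanishing weight decay, exact collapse sets in at $N=I(\ln I+\frac14\ln\ln I+x)$, with limiting probability $\exp(-e^{5/8-2x}/\sqrt{8\pi})$. For fixed normalized weight decay, approximate collapse holds if and only if $N/I\to\infty$. When $N$ is proportional to $I$, we determine the optimal loss, the distribution of the margins, and the spectrum and rank of the classifier. The analysis also gives the sharp constant in the margin complexity of a random sign matrix.

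## I. Introduction

A neural receiver recovers many bits from one hidden feature, so its last layer solves many binary problems in parallel. Xu, Zhou and Li [1] showed that the optimal last layer has a simple form. The classifiers of different bits are orthogonal, and each feature is a signed sum of these classifiers. They used this NC solution to freeze the output weights of federated OFDM detectors.

Their theorem assumes that every sequence of $I$ bits labels the same number of samples, on the grounds that transmitted bits are uniformly random. However, random data are not balanced data. The networks in [1] have $I=32$, so balance would require at least $2^{32}$ samples. In a much smaller random dataset, almost every sequence is absent and almost none is repeated.

We therefore ask how many random sequences are needed for collapse, and what replaces it when there are too few. We give three answers.

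1. We locate the threshold for exact collapse at $N\sim I\ln I$ and find the limiting probability throughout the critical window.
2. We determine the limiting geometry of the global minimizers for every limit of $I/N$ in $[0,1]$. It is the NC geometry precisely when this limit is zero. We treat the loss of [1] as it stands, although it is not strongly convex in the logits.
3. We determine the optimal margin. In particular, a random $n\times n$ sign matrix has margin complexity $(c+o(1))\sqrt n$ for an explicit constant $c\approx0.846$.

### A. Related Works

NC was discovered in [2] and analyzed with free features in [3], [4]. Multi-label versions for the pick-all-label loss appear in [5] and, under imbalance, in [6]. For the squared loss, the solution follows in closed form from the label covariance [7]. That reduction is not available for cross entropy.

The passage from weight decay to the nuclear norm is standard [8], [4]. Thrampoulidis et al. [9] certified maximum-margin geometries for one-hot labels through the signs of a polar factor, and we use the same certificate. Our threshold is a matrix counterpart of the threshold for support vector proliferation in linear classifiers [10].

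Erba et al. [11] obtained soft-thresholded spectra for quadratic networks with Gaussian inputs. Their argument adds a Frobenius penalty and reduces to Gaussian measurements. Our problem has no random measurements, since only the labels are random. The margin complexity of a random square sign matrix is known to have order $\sqrt n$ [12], [13]. To our knowledge, its constant had not been determined.

Several tools come from earlier work. The Hermite structure of signed subgraph counts goes back to Janson [14] and was applied to iterative algorithms in [15]. Closest in method are Potechin and Xu [16], who used free independence of graph matrices and an iterative construction to find the Lovász number of $G(n,1/2)$. Our iteration follows the design of orthogonal AMP [17], and comparing an iteration with a convex optimum follows [18]. We prove the versions needed here. An additional entropy argument removes the need for strong convexity or a Frobenius bound.

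### B. Organization

Section II sets up the model and states the threshold. Section III describes the minimizers and discusses signal detection. Section IV concludes. All proofs are in the appendices.

## II. Multi-Binary Classification with Random Labels

### A. Problem Description

Let $Y\in\{\pm1\}^{I\times N}$ have independent uniform entries. Its column $y_n$ is the label of sample $n$. Throughout, $N\ge I$, the feature dimension satisfies $d\ge I$, and limits are taken as $I\to\infty$.

The classifiers are $W=[W_0,W_1]$ with $W_0,W_1\in\mathbb R^{d\times I}$, the features are $H\in\mathbb R^{d\times N}$, and the logits are $Z=(W_1-W_0)^TH$. Write $\circ$ for the entrywise product and $\operatorname{av}$ for the average of the entries. The entries of $Y\circ Z$ are the *margins*. With $\ell(z)=\ln(1+e^{-z})$, the loss of [1] is

$$L(W,H)=\operatorname{av}\ell(Y\circ Z)+\lambda\|W\|_F^2+\lambda\|H\|_F^2. \tag{1}$$

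For $I\times N$ matrices, put $\langle A,B\rangle=\operatorname{av}(A\circ B)$ and $\|A\|^2=\langle A,A\rangle$. Let $s_1(A)\ge\dots\ge s_I(A)$ be the singular values of $A/\sqrt N$. Their mean is the normalized nuclear norm $\nu(A)=\|A\|_*/(I\sqrt N)$.

For given $Z$, the least value of $\|W\|_F^2+\|H\|_F^2$ is $\sqrt2\|Z\|_*$ [8]. Attaining it forces $W_0=-W_1$ and $HH^T=2W_1W_1^T$. The normalized Gram matrix of the classifiers is then

$$\Sigma:=\sqrt{8/N}\,W_1^TW_1=(ZZ^T/N)^{1/2}.$$

Thus minimizing (1) amounts to minimizing

$$F(Z)=\operatorname{av}\ell(Y\circ Z)+\beta\nu(Z),\qquad \beta=\lambda I\sqrt{2N}. \tag{2}$$

For balanced labels and $0<\beta<1/2$, the NC solution of [1] is

$$Z=z_0Y,\qquad \Sigma=z_0\,\mathrm{Id},\qquad z_0=\ln\frac{1-\beta}{\beta}. \tag{3}$$

### B. Exact NC Solutions

As $\lambda\to0$, the rescaled minimizers approach the solutions of the maximum-margin problem [19]

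$$\tau(Y)=\min\{\nu(Z):\ Y\circ Z\ge1\}. \tag{4}$$

**Definition 1.** The labels exhibit *exact collapse* if $Z=Y$ is the unique solution of (4).

**Theorem II.1.** *If $N/I-\ln I-\frac14\ln\ln I\to x\in[-\infty,\infty]$, then*

$$\mathbb P(\text{exact collapse})\to\exp\Big(-\frac{e^{5/8-2x}}{\sqrt{8\pi}}\Big).$$

*Proof.* See Appendix B.

**Remark II.2.** Under exact collapse, with $Y$ of full rank, the features are $h_n=\frac12W_1(W_1^TW_1)^{-1}y_n$. This is the duality property NC3 of [1], with the classifiers replaced by their dual basis. The classifiers are nearly orthogonal, since $\Sigma=(YY^T/N)^{1/2}=\mathrm{Id}+O(\sqrt{I/N})$ with high probability.

## III. Limiting Geometry of the Minimizers

### A. The Limit Problem

Let $I/N\to\gamma\in(0,1]$. Let $g$ be standard Gaussian. Let $S\ge0$ be such that $S^2$ has the Marchenko–Pastur law of ratio $\gamma$ and mean one, so that $S$ has support $[1-\sqrt\gamma,1+\sqrt\gamma]$.

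For square-integrable $P=P(g)$ and $R=R(S)$, put $u=\mathbb E[SR]$ and $v=\mathbb E[gP]$. Consider the convex problem

$$\mathcal L=\min\big\{\mathbb E\ell(P)+\beta\,\mathbb E|R|:\ \|P-vg\|_2\le u,\ \ \|R-uS\|_2\le v\big\}. \tag{5}$$

For $0<\beta<(1+\sqrt\gamma)/2$, we show that its solution is unique and has the form

$$P=\operatorname{prox}_{\chi\ell}(\sigma g),\qquad R=a(S-\theta)_+, \tag{6}$$

where $\operatorname{prox}_{\chi\ell}(z)$ minimizes $\chi\ell(p)+(p-z)^2/2$ over $p$. The positive parameters $\sigma,\chi,a,\theta$ solve

$$\mathbb EP^2=\mathbb ER^2=u^2+v^2,\qquad \frac ua+\frac v\sigma=1,\qquad \beta\chi v=\theta\sigma u. \tag{7}$$

For $\gamma=0$, set $S=1$, $P=R=z_0$ and $\mathcal L=\ell(z_0)+\beta z_0$.

### B. Global Minimizers

**Theorem III.1.** *Let $I/N\to\gamma\in[0,1]$ and fix $0<\beta<(1+\sqrt\gamma)/2$. For global minimizers of (1), the following limits hold in probability.*

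1. *The loss tends to $\mathcal L$.*
2. *The empirical law of the margins tends weakly to the law of $P$.*
3. *The empirical eigenvalue law of $\Sigma$ tends to the law of $R$ in Wasserstein-1 distance.*
4. *$\operatorname{rank}(W)/I\to\mathbb P(R>0)$.*

*Proof.* See Appendix C.

**Remark III.2.** For $\gamma>0$, neither $P$ nor $R$ is constant. Hence, for fixed $\beta<1/2$, the geometry (3) emerges in the sense of parts 2 and 3 if and only if $N/I\to\infty$.

The failure can be severe. For every $\gamma>0$, there is an interval of $\beta<1/2$ on which the classifier loses a positive fraction of its rank (Appendix C).

The range of $\beta$ in the theorem is sharp. The minimizer is zero exactly when $s_1(Y)\le2\beta$, and $s_1(Y)\to1+\sqrt\gamma$.

### C. The Optimal Margin

Let $\|Z\|_{\max}$ be the least value of $\max_i\|a_i\|_2\max_n\|b_n\|_2$ over factorizations $Z_{in}=a_i^Tb_n$. The *margin complexity* of $Y$ is

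$$\operatorname{mc}(Y)=\min\{\|Z\|_{\max}:Y\circ Z\ge1\}.$$

Its reciprocal is the best margin attainable with unit classifiers and unit features. Let $c(\gamma)$ be the minimum of $\mathbb E|R|$ under the constraints of (5) together with $P\ge1$.

**Theorem III.3.** *If $I/N\to\gamma\in(0,1]$, then $\tau(Y)$ and $\operatorname{mc}(Y)/\sqrt I$ both tend to $c(\gamma)$ in probability.*

*Proof.* See Appendix D.

Here $P=\max(1,\sigma g)$, and the last equation of (7) is not needed. Solving the others numerically at $\gamma=1$ gives $(\sigma,a,\theta)\approx(0.64,1.08,0.07)$ and $c(1)\approx0.846$. For comparison, the spectral bound of [12] gives the lower constant $1/2$, and the trivial factorization gives the upper constant $1$.

### D. Application to Signal Detection

At $I=32$, the point $x=0$ of Theorem II.1 corresponds to $N\approx121$. This evaluates an asymptotic formula and is not a finite-size guarantee, but it indicates how far the balance assumption can be relaxed.

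Theorem III.1 also gives the cost of freezing the classifier as in [1]. With $W_0=-W_1$ and $\Sigma=z_0\mathrm{Id}$ fixed, the least loss for given logits is

$$\operatorname{av}\ell(Y\circ Z)+\frac\beta2\Big(z_0+\frac{\|Z\|^2}{z_0}\Big).$$

Its minimum is $\ell(z_0)+\beta z_0$ for every $Y$. The limiting cost of freezing is therefore $\ell(z_0)+\beta z_0-\mathcal L$. It vanishes for $\gamma=0$. For $\gamma>0$ it is positive, since $Z=z_0Y$ already saves $\beta z_0(1-\mathbb ES)$.

## IV. Conclusion

Multi-binary collapse does not require exponentially many labels. Superlinearly many random sequences give approximate collapse, and about $I\ln I$ give exact collapse of the maximum-margin solution. With proportionally many, a soft-thresholded Marchenko–Pastur geometry replaces the orthogonal one. These statements concern the training optimum with free features. They do not address the test error of a finite network on a noisy channel.

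## Appendix A. Useful Lemmas

For Lipschitz $\phi$ with $\phi(0)=0$, let $\phi[A]$ be obtained from $A$ by replacing each $s_i(A)$ with $\phi(s_i(A))$. For Lipschitz $f$, put $f\{A\}=Y\circ f(Y\circ A)$, with $f$ applied entrywise. We use three standard facts [20], [21].

**(F1)** The map $A\mapsto\phi[A]$ is Lipschitz in $\|\cdot\|$, with the constant of $\phi$. The vector $(s_i(A))_i$ is 1-Lipschitz from $\nu$ to normalized $\ell_1$, and from $\|\cdot\|$ to normalized $\ell_2$. Also $\nu(A)\le\|A\|$.

**(F2)** If $|f(Y)-f(Y')|\le K\|Y-Y'\|$, then $\mathbb P(|f-\mathbb Ef|>\eta)\le e^{-cIN}$ for large $I$, where $c=c(K,\eta)>0$. This is concentration in Hamming distance.

**(F3)** If $f$ is concave and $K$-Lipschitz in $\|\cdot\|$ on $[-1,1]^{I\times N}$, the same probability is at most $Ce^{-c\eta^2IN/K^2}$ with absolute constants. This is Talagrand's inequality.

### A. Three-Term Recurrences

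Let $\mu$ be the law of $g$ or of $\pm S$ with a uniform sign, where $\gamma>0$. Its orthonormal polynomials satisfy $xp_k=b_{k+1}p_{k+1}+b_kp_{k-1}$ with $b_0=0$. For $g$ we have $b_k=\sqrt k$. For $\pm S$, the sequence $b_1,b_2,\dots$ is $1,\sqrt\gamma,1,\sqrt\gamma,\dots$.

**Lemma A.1.** *For each $I$, let $\mathsf T$ be a bounded self-adjoint operator on a Hilbert space with vectors $A_0,A_1,\dots$. Suppose that $\|A_0\|=1$, $\langle A_k,A_l\rangle\to\delta_{kl}$, and*

$$\|\mathsf TA_k-b_{k+1}A_{k+1}-b_kA_{k-1}\|\to0.$$

*Then the spectral measure of $A_0$ tends to $\mu$, together with its second moment. Moreover, for every Lipschitz $f$ and every polynomial $p=\sum c_kp_k$,*

$$\Big\|f(\mathsf T)A_0-\sum c_kA_k\Big\|\to\|f-p\|_{L^2(\mu)}. \tag{8}$$

*Proof.* By asymptotic orthonormality, (8) holds for all $p$ once both sides can be made arbitrarily small in the limit by a choice of $p$. Hence the functions satisfying (8) form a linear space closed under uniform limits.

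Take $f(x)=(x-z)^{-1}$ with $z$ nonreal. By the recurrence, both sides are asymptotically at most $|\operatorname{Im}z|^{-1}\|1-(x-z)p\|_{L^2(\mu)}$. This can be made arbitrarily small, because polynomials are dense in $L^2((1+x^2)\mu)$.

These functions span a dense subspace of $C_0(\mathbb R)$, so (8) holds on $C_0(\mathbb R)$. Taking $p=0$ gives weak convergence of the spectral measure. Since $\|\mathsf TA_0\|^2\to b_1^2$, the second moments converge as well. Thus $x^2$ is uniformly integrable, and truncation extends (8) to Lipschitz $f$. ∎

### B. Spectral and Entrywise Functions

A *diagram* $T$ is a finite connected simple bipartite graph, with row vertices, column vertices and an ordered pair of distinct roots. Put $N_w=I$ for a row vertex $w$ and $N_w=N$ for a column vertex. Define

$$M_T(i,j)=\prod_{w\text{ not a root}}N_w^{-1/2}\ \sum_\pi\ \prod_{e\in T}Y_{\pi(e)},$$

where $\pi$ runs over injective type-preserving labelings that send the roots to $i,j$.

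Let $\langle T,T'\rangle$ count the isomorphisms preserving roots and types, and extend both definitions linearly. Orthogonality of distinct monomials gives $\mathbb E\operatorname{av}(M_T\circ M_{T'})\to\langle T,T'\rangle$.

A *block* is a diagram with no cut vertex and with roots of opposite types. A single edge is a block. A *chain* of length $k$ consists of $k$ blocks glued end to end at their roots. Among diagrams from a row root to a column root, let $\mathcal X$ be the completed span of the blocks. Let $\mathcal G$ be the completed span of the chains of odd length at least three.

Write $A\sim\mathsf x$ if $\mathbb E\|A-M_{\mathsf x'}\|^2\to\|\mathsf x-\mathsf x'\|^2$ for every finite combination $\mathsf x'$. This relation is linear and preserves limiting inner products.

We use two multilinear powers.

- For $\mathsf x\in\mathcal X$, let $\mathsf x^{(k)}$ be the chain of $k$ copies of $\mathsf x$, with every second copy reversed. It lies in $\mathcal G$ for odd $k\ge3$.
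- For $\mathsf g\in\mathcal G$, form $\mathsf g^{[k]}$ by gluing $k$ copies at both roots, joining the roots by an edge if $k$ is even, and dividing by $\sqrt{k!}$. It lies in $\mathcal X$ for $k\ne1$.

An isomorphism preserves the order of the blocks in a chain and permutes the branches of a parallel gluing. Therefore

$$\langle\mathsf x^{(k)},\mathsf x'^{(l)}\rangle=\delta_{kl}\langle\mathsf x,\mathsf x'\rangle^k,\qquad \langle\mathsf g^{[k]},\mathsf g'^{[l]}\rangle=\delta_{kl}\langle\mathsf g,\mathsf g'\rangle^k. \tag{9}$$

Write $\phi_k=\mathbb E[\phi(S)p_k(S)]$ for odd $k$ and $f_k=\mathbb E[f(g)p_k(g)]$ for $k\ge0$, using the respective polynomials.

**Lemma A.2.** *Let $\gamma>0$, and let $X\sim\mathsf x\in\mathcal X$ and $G\sim\mathsf g\in\mathcal G$ with $\|\mathsf x\|=\|\mathsf g\|=1$. The mean empirical laws of the $s_i(X)$ and of the entries of $Y\circ G$ tend to those of $S$ and $g$, with second moments. Furthermore,*

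$$\phi[X]\sim\sum_{k\text{ odd}}\phi_k\mathsf x^{(k)},\qquad f\{G\}\sim\sum_{k\ge0}f_k\mathsf g^{[k]}.$$

*The average of $\phi[X]\circ X$ along a uniformly chosen row, or column, tends to $\phi_1$ in $L^1$.*

*Proof.* By (F1) and (9), it suffices to treat $X=M_{\mathsf x}$ and $G=M_{\mathsf g}$ for finite combinations.

*Matrix products.* Let $B$ be a chain and $T$ a block. Expand

$$N_c^{-1/2}\sum_cM_B(i,c)M_T(c,j)$$

according to the overlap pattern of the two labeled copies. Let $J$ be the set of shared vertices, which contains $c$. Let $J_0\subset J$ consist of the vertices other than $i,j$ all of whose edges lie in both copies.

Shared edges cancel, so each vertex of $J_0$ contributes a factor $O(N)$. Every other vertex except $i,j$ occurs in the remaining monomial. By orthogonality, it contributes $O(\sqrt N)$ to the $L^2$ norm. After normalization, the pattern has $L^2$ norm

$$O\big(N^{(1-|J\setminus J_0|)/2}\big)\ \text{ if } i\ne j,\qquad O\big(N^{(2-|J\setminus J_0|)/2}\big)\ \text{ if } i=j. \tag{10}$$

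Patterns with $|J\setminus J_0|\ge2$ thus have mean square $O(1/N)$, averaged over the entries.

Suppose that $|J\setminus J_0|\le1$. If $J_0$ is empty, the pattern is the concatenation of $B$ and $T$. Otherwise, every neighbor of $J_0$ is shared, so at most one vertex separates $J_0$ from the rest of $T$. Since $T$ has no cut vertex, $J_0=V(T)\setminus\{j\}$.

In this case $T$ is a subgraph of $B$ that contains $c$ and has no cut vertex, so it lies in the last block $T'$ of $B$. As $T'-j$ is connected, $T=T'$. The first root of $T'$ either is $i$ or has an edge outside $T$. It is therefore outside $J_0$ and equals $j$. So $T$ retraces the last block of $B$, with one pattern for each isomorphism.

Now use random $I\times(I+N)$ matrices with squared norm $\mathbb E\|\cdot\|_F^2/I$. Let $\mathsf T$ be right multiplication by

$$\frac1{\sqrt N}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$

Put $A_0=(\mathrm{Id},0)$. For $k\ge1$, place $A_k=M_{\mathsf x^{(k)}}/\sqrt{N_k}$ in the corresponding part, where $N_k=N$ for odd $k$ and $N_k=I$ for even $k$. Then $\mathsf TA_0=A_1$. For $k\ge1$, concatenation and retracing give

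$$\mathsf TA_k=\sqrt{N_{k+1}/N}\,A_{k+1}+\sqrt{N_k/N}\,A_{k-1}+o(1).$$

Lemma A.1, applied to the odd extension of $\phi$, proves the spectral claims.

The case $i=j$ of (10) also shows that each row or column average of $M_B\circ M_T$ tends to $\langle B,T\rangle$ in $L^2$. The last claim of the lemma follows by Cauchy–Schwarz.

*Entrywise products.* Multiply a chain $T\in\mathcal G$ entrywise by a parallel gluing of such chains. Now let $J$ contain only the shared nonroot vertices, and define $J_0$ as before. The same count gives the bound $O(N^{-|J\setminus J_0|/2})$.

The graph $T$ without its roots is connected. Hence $J=J_0$ forces either $J=\emptyset$ or that $T$ coincides with one whole branch. Multiplication by $Y$ adds or removes the edge between the roots. Thus $A_k=M_{\mathsf g^{[k]}}$ satisfies

$$Y\circ G\circ A_k=\sqrt{k+1}\,A_{k+1}+\sqrt k\,A_{k-1}+o(1).$$

Apply Lemma A.1 with $A_0=Y$ and with $\mathsf T$ the entrywise multiplication by $Y\circ G$. ∎

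### C. Solution of the Limit Problem

In the next two lemmas, $\ell$ may be the logistic loss, a hinge loss $k(1-z)_+$ with $k\ge1$, or the hard loss, which is $0$ on $[1,\infty)$ and $\infty$ elsewhere. Each is convex and nonincreasing, with $\ell(z)\ge z_-:=\max(-z,0)$.

**Lemma A.3.** *Let $\gamma>0$. Problem (5) has a solution. If $\mathcal L<\ell(0)$, its solutions are exactly the pairs (6) with positive parameters satisfying (7). For the logistic loss, $\mathcal L<\ell(0)$ whenever $2\beta<1+\sqrt\gamma$.*

*Proof.* Feasible pairs satisfy

$$u\le2\mathbb E|R|,\qquad v\,\mathbb Eg_-\le\mathbb E\ell(P)+u,\qquad \mathbb EP^2,\ \mathbb ER^2\le u^2+v^2. \tag{11}$$

So sublevel sets are weakly compact, and a solution exists. The pair $P=\max(1,g)$, $R=MS$ is strictly feasible for large $M$. Hence there are multipliers $\mu_1,\mu_2\ge0$ with

$$\mu_1\xi-\mu_2g\in-\partial\ell(P),\qquad \mu_1S-\mu_2\zeta\in\beta\,\partial|R|, \tag{12}$$

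where $\xi\perp g$ and $\zeta\perp S$ are subgradients of the two norms in (5).

If $u=0$, then $P=vg$ and Jensen's inequality gives $\mathcal L\ge\ell(0)$. Thus $u>0$ and $R\ne0$. Since $S$ has no atoms, the second inclusion forces $\mu_2>0$. The left side of the first inclusion is nonnegative, which forces $\mu_1>0$ and $\mathbb E\xi>0$. Both constraints are therefore tight, and $P=vg+u\xi$.

The first inclusion now says that $P=\operatorname{prox}_{\chi\ell}(\sigma g)$, with $\chi=u/\mu_1$ and $\sigma=v+u\mu_2/\mu_1$. This function is nondecreasing and nonconstant, so $v>0$ and $R=uS+v\zeta$.

The second inclusion then gives $R=a(S-\theta)_+$, with $a=u+v\mu_1/\mu_2$ and $a\theta=\beta v/\mu_2$. It also gives

$$\mu_1S-\mu_2\zeta=\beta\min(S/\theta,1). \tag{13}$$

Eliminating the multipliers yields (7). Conversely, (6) and (7) imply (12) with $\mu_1=u/\chi$ and $\mu_2=\beta v/(a\theta)$, and hence optimality.

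For the last claim, take $R=\epsilon\mathbf 1\{S>2\beta\}$ and $P=u+\|R-uS\|_2\,g$. The objective is $\ln2-\frac\epsilon2\mathbb E(S-2\beta)_++O(\epsilon^2)$. ∎

### D. Approximate Optimality Conditions

**Lemma A.4.** *Let $\gamma>0$ and $\mathcal L<\ell(0)$, and fix a solution of (5). For each $t\ge0$ there are matrices $X^t,Z^t,\Lambda^t$, depending on $Y$, with the following properties. Put $\tilde Z^t=R[X^t]$ and $\tilde\Lambda^t=\beta\min(\cdot/\theta,1)[X^t]$.*

1. *$Y\circ\Lambda^t\in-\partial\ell(Y\circ Z^t)$ and $\tilde\Lambda^t\in\beta\,\partial\nu(\tilde Z^t)$.*
2. *The mean empirical laws of $Y\circ Z^t$ and of the $s_i(X^t)$ tend to those of $P$ and $S$, with second moments.*
3. *$\limsup_I\mathbb E\big(\|Z^{t'}-\tilde Z^t\|^2+\|\Lambda^t-\tilde\Lambda^t\|^2\big)\to0$ as $t\to\infty$, uniformly in $t'\ge t$.*
4. *All these matrices are equivariant under signed permutations of the rows and columns of $Y$. If $\ell$ is Lipschitz, they are Lipschitz in $Y$, with constants independent of $I$.*

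*The same holds for the logistic loss when $\gamma=0$ and $\beta<1/2$.*

*Proof.* Regard $\xi(z)=(P(z)-vz)/u$ and $\zeta(s)=(R(s)-us)/v$ as Lipschitz functions. Both have unit $L^2$ norm, and $\xi_1=\zeta_1=0$. Define

$$X^0=Y,\qquad G^t=\zeta[X^t],\qquad X^{t+1}=\xi\{G^t\},$$

$$Z^t=uX^{t+1}+vG^t=P\{G^t\},\qquad \Lambda^t=\mu_1X^{t+1}-\mu_2G^t.$$

By (13), replacing $X^{t+1}$ with $X^t$ in these two linear combinations gives $\tilde Z^t$ and $\tilde\Lambda^t$. Property 1 follows from (12). By Lemma A.2 and induction, $X^t\sim\mathsf x_t\in\mathcal X$ and $G^t\sim\mathsf g_t\in\mathcal G$ for unit vectors $\mathsf x_t,\mathsf g_t$. This gives property 2.

Equivariance holds at each step. For Lipschitz $\ell$, the function $\xi$ is a linear function plus a bounded Lipschitz one, so each step is Lipschitz jointly in $Y$ and the previous iterate. This proves property 4.

For property 3, put $\Psi_\xi(\rho)=\sum\xi_k^2\rho^k$ and $\Psi_\zeta(\rho)=\sum\zeta_k^2\rho^k$, and let $\Psi(\rho)=\Psi_\xi(\Psi_\zeta(\rho))$. By (9),

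$$\langle\mathsf x_{t+1},\mathsf x_{t'+1}\rangle=\Psi(\langle\mathsf x_t,\mathsf x_{t'}\rangle).$$

Since $0\le P'\le\sigma$, we have $\sum kP_k^2=\mathbb E(P')^2\le\sigma\,\mathbb EP'=\sigma v$.

The map $R[\cdot]/a$ is the proximal map of $\theta\nu$, so

$$\|R[X]-R[X']\|^2\le a\langle R[X]-R[X'],X-X'\rangle.$$

Apply this to matrices representing unit vectors of $\mathcal X$ with inner product $\rho$. We obtain $\sum R_k^2(1-\rho^k)\le au(1-\rho)$, and letting $\rho\uparrow1$ gives $\sum kR_k^2\le au$. With (7), the two bounds yield

$$\Psi'(1)\le\frac{v(\sigma-v)}{u^2}\cdot\frac{u(a-u)}{v^2}=1.$$

So $\Psi$ is a probability generating function with mean at most one, and $\Psi(0)=\xi_0^2>0$. Its iterates from $0$ therefore tend to $1$. Since $\langle\mathsf x_0,\mathsf x_s\rangle=\xi_0>0$ for $s\ge1$, the inner product $\langle\mathsf x_t,\mathsf x_{t+s}\rangle$ is at least the $t$-th iterate. Thus $(\mathsf x_t)$ is Cauchy. So is $(\mathsf g_t)$, and property 3 follows.

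For $\gamma=0$, take $X^t=Y$, $Z^t=z_0Y$, $\Lambda^t=\beta Y$, and $R(s)=a(s-\theta)_+$ with $\theta=1/2$ and $a=2z_0$. The properties hold because $\mathbb E\frac1I\sum_i(s_i(Y)^2-1)^2\le I/N$. ∎

The nuclear norm is flat in many directions. The next lemma shows that no direction chosen independently of $Y$ is nearly flat.

**Lemma A.5.** *For a deterministic matrix $Q$, put $\delta_t(Q)=\mathbb E[\nu(\tilde Z^t+Q)-\nu(\tilde Z^t)]$. There is a constant $C$ such that, for each $t$, all large $I$ and all $Q$,*

$$\nu(Q)^2\le C(1+\nu(Q))\,\delta_t(Q).$$

*Proof.* The matrix $U=\tilde\Lambda^t/(\beta\sqrt N)$ is a contraction, and $U^T\tilde Z^t$ is symmetric with trace $\|\tilde Z^t\|_*$. By equivariance, the entries of $U$ are centered and uncorrelated, with a common variance $\omega$. Moreover, $N\omega\to\mathbb E\min(S/\theta,1)^2>0$.

Let $Z=\tilde Z^t+Q$ have singular value decomposition $\sum\sigma_ke_kf_k^T$. Then

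$$\Gamma:=\|Z\|_*-\operatorname{tr}(U^TZ)\ge\tfrac12\sum\sigma_k\|U^Te_k-f_k\|_2^2,\qquad \mathbb E\Gamma=I\sqrt N\,\delta_t(Q).$$

By Cauchy–Schwarz, $U^TZ$ is within nuclear distance $\sqrt{2\|Z\|_*\Gamma}$ of the symmetric matrix $\sum\sigma_kf_kf_k^T$. Hence

$$\|U^TQ-Q^TU\|_*\le2\sqrt{2\|Z\|_*\Gamma}.$$

On the other hand, if $O$ is the polar factor of $Q$, then

$$\mathbb E\operatorname{tr}\big[(U^TQ-Q^TU)\,O^TU\big]=(N-1)\omega\|Q\|_*.$$

Since $O^TU$ is a contraction, $((N-1)\omega)^2\nu(Q)^2\le8\big(\mathbb E\nu(\tilde Z^t)+\nu(Q)\big)\delta_t(Q)$. Finally, $\mathbb E\nu(\tilde Z^t)\to\mathbb ER$. ∎

## Appendix B. Proof of Theorem II.1

In this appendix, $\gamma=I/N$. By passing to subsequences, it suffices to treat the four ranges in Steps 2–5.

If $Y$ has full rank, $\nu$ is differentiable at $Y$ with gradient $U=(YY^T/N)^{-1/2}Y$. If $Y\circ U>0$, every feasible $Z\ne Y$ satisfies $\nu(Z)\ge\langle U,Z\rangle>\nu(Y)$. If some entry of $Y\circ U$ is negative, increasing that margin decreases $\nu$. So we must find the sign of $\min(Y\circ U)$.

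Write $\bar\Phi$ for the Gaussian tail. We use Cramér's theorem in the following form [23]. If the $\varepsilon_j$ are independent signs, $\sum a_j^2=1$, $b\ge0$ and $(1+b^3)\max|a_j|\to0$, then $\mathbb P(\sum a_j\varepsilon_j>b)=(1+o(1))\bar\Phi(b)$.

*Step 1: an expansion for $\gamma\to0$.* The event $\Omega$ that $\|YY^T/N-\mathrm{Id}\|_{\rm op}\le C\sqrt\gamma$ has probability at least $1-2e^{-I}$ [22, Thm. 4.6.1]. Let $B$ consist of a fixed number $k$ of columns of $Y$, and put

$$\Delta=(YY^T-BB^T)/N-\mathrm{Id},\qquad T_s=\big((1+s^2)\mathrm{Id}+\Delta\big)^{-1}.$$

The matrix $\Delta$ is independent of $B$, and $\Omega$ implies $\|\Delta\|_{\rm op}=O(\sqrt\gamma)$. Condition on such a $\Delta$. The integral formula for the inverse square root and the Woodbury identity express the chosen columns of $U$ as

$$\frac2\pi\int_0^\infty T_sB\,\big(\mathrm{Id}+B^TT_sB/N\big)^{-1}ds.$$

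Suppose that $B^TB/N=\gamma\,\mathrm{Id}+O(\gamma^{3/2})$, which is automatic for $k=1$. Then the last factor is $(1-\frac{\gamma}{1+s^2})\mathrm{Id}+O(\gamma^{3/2})$. By the triangle inequality, $\int_0^\infty|(T_sB)_{in}|\,ds$ is at most $\pi/2$ plus a variable of sub-Gaussian norm $O(\sqrt\gamma)$. Taylor expansion gives, in operator norm,

$$\frac2\pi\int_0^\infty\Big(1-\frac\gamma{1+s^2}\Big)T_s\,ds=\Big(1-\frac\gamma2\Big)\mathrm{Id}+D+O(\gamma^2),$$

where

$$D=-\Big(\frac12-\frac{3\gamma}8\Big)\Delta+\frac38\Delta^2-\frac5{16}\Delta^3.$$

The remainder is independent of $B$, so Hoeffding's inequality applies to it. Let $K\ge1$. On $\Omega$, outside an event of probability $CIe^{-cK^2}$, all entries of the chosen columns satisfy

$$Y_{in}U_{in}=1-\frac\gamma2+D_{ii}+Y_{in}\sum_{j\ne i}D_{ij}Y_{jn}+O(\gamma^{3/2}+\gamma^2K). \tag{14}$$

*Step 2: $N\ge C_0I\ln I$.* Take $k=1$ and $K=C\sqrt{\ln N}$. Since $\|D\|_{\rm op}=O(\sqrt\gamma)$, Hoeffding's inequality and a union bound give $\max|Y_{in}U_{in}-1|=O(\sqrt{\gamma\ln N})$ with high probability. This is below one if $C_0$ is a large enough constant. So exact collapse holds.

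*Step 3: $\frac16I\ln I\le N\le C_0I\ln I$.* Take $K=\gamma^{-0.6}$. The error in (14) is $O(\gamma^{1.4})$. All exceptional events, including failure of the condition on $B^TB$, have probability smaller than every power of $1/I$.

For $p\le6$, each entry of $\Delta^p$ has variance $O(1/N)$. To see this, expand $(\Delta+\mathrm{Id})^p$ in walks. A contributing pair of walks has a connected union with at most $2p$ edges. It has $2p$ free vertices only if the walks are closed and the union is a tree, and then their covariance is zero.

The off-diagonal means vanish by sign symmetry. Up to $O(1/N)$, the diagonal means for $p=1,2,3,4$ are the centered Marchenko–Pastur moments $0,\ \gamma,\ \gamma^2,\ 2\gamma^2+\gamma^3$. By hypercontractivity for polynomials of bounded degree, all these entries are within $I^{-1/3}$ of their means, again with superpolynomially small failure probability.

It follows that the off-diagonal entries of $D$ and $D^2$ are $O(I^{-1/3})$, and that

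$$D_{ii}=\tfrac38\gamma+O(\gamma^2),\qquad (D^2)_{ii}=\tfrac14\gamma+\tfrac5{32}\gamma^2+O(\gamma^{5/2}).$$

Thus the constant term in (14) is $m+O(\gamma^2)$, and the sum has variance $\kappa^2+O(\gamma^{5/2})$, where

$$m=1-\frac\gamma8,\qquad \kappa^2=\frac\gamma4+\frac{\gamma^2}{64}.$$

Let $b$ satisfy $IN\bar\Phi(b)\to\mu\in(0,\infty)$, so that $b^2=(4+o(1))\ln I$. Call an entry *bad* if $Y_{in}U_{in}<m-\kappa b$. Outside the exceptional events, badness is sandwiched between two tail events for the signed sum in (14). Their standardized levels are $b+O(\gamma^{0.9})$, and $b\gamma^{0.9}\to0$. By Cramér's theorem, both have conditional probability $(1+o(1))\bar\Phi(b)$.

Given $\Delta$, these tail events are independent across the $k$ columns. If two occur in one column, the sum or the difference of the two sums has modulus at least $(2-o(1))\kappa b$. Its variance is $(2+o(1))\kappa^2$, so Hoeffding's inequality bounds the probability by $I^{-4+o(1)}$.

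By the Bonferroni inequalities, $k$ given columns all contain a bad entry with probability $(1+o(1))(\mu/N)^k$. The number of such columns therefore has the limiting factorial moments of a Poisson variable of mean $\mu$. Hence

$$\mathbb P\big(\min(Y\circ U)\ge m-\kappa b\big)\to e^{-\mu}. \tag{15}$$

The same proof applies with strict inequality.

Finally, $m^2/\kappa^2=4N/I-5/4+O(\gamma)$, so

$$IN\bar\Phi(m/\kappa)=(1+o(1))\frac{e^{5/8}}{\sqrt{8\pi}}\,I^2\sqrt{N/I}\;e^{-2N/I}\to\frac{e^{5/8-2x}}{\sqrt{8\pi}}.$$

For finite $x$, take $b=m/\kappa$ in (15). For $x=\pm\infty$, use monotonicity in $b$ and let $\mu$ tend to $0$ or $\infty$.

*Step 4: $N/I\to\infty$ and $N\le\frac16I\ln I$.* Use the first column and $K=C\sqrt{\ln I}$. Since $D=-\Delta/2+O(\gamma)$, equation (14) and Hoeffding's inequality give, uniformly in $i\le\sqrt I$,

$$Y_{i1}U_{i1}=1-\frac{Y_{i1}}{2N}\sum_{n>1}Y_{in}w_n+o(\sqrt{\gamma\ln I}),\qquad w_n=\sum_{j>\sqrt I}Y_{jn}Y_{j1}.$$

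Here the omitted terms with $j\le\sqrt I$ form a sum of at most $N\sqrt I$ independent signs, divided by $2N$.

With high probability, $\sum w_n^2=(1+o(1))IN$ and $\max|w_n|\le\sqrt I\ln I$. Given the rows $j>\sqrt I$, the displayed sums are independent over $i$. Since $\sqrt I\,\bar\Phi(0.9\sqrt{\ln I})\to\infty$, Cramér's theorem gives, with high probability,

$$\min(Y\circ U)\le1-(0.45-o(1))\sqrt{\gamma\ln I}<0.$$

*Step 5: $I/N$ has a positive limit.* If $Y$ solves (4), some $U\in\partial\nu(Y)$ satisfies $Y\circ U\ge0$. Put $\phi(s)=\min(s/\epsilon,1)$. Then

$$\|(Y\circ\phi[Y])_-\|^2\le\|U-\phi[Y]\|^2\le\tfrac1I\#\{i:s_i(Y)<\epsilon\}.$$

The right side tends to $\mathbb P(S<\epsilon)$. By Lemma A.2 and (F2), the empirical law of $Y\circ\phi[Y]$ tends to a Gaussian law with mean $\phi_1$ and variance $\mathbb E\phi(S)^2-\phi_1^2$. As $\epsilon\to0$, these tend to $\mathbb ES$ and $1-(\mathbb ES)^2>0$. For small $\epsilon$, the inequality therefore fails with high probability. ∎

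## Appendix C. Proof of Theorem III.1

Let $\hat Z$ minimize $F$. Write $o_t(1)$ for a quantity that tends to zero in probability when first $I\to\infty$ and then $t\to\infty$. Steps 1 and 2 also apply to hinge losses with $\mathcal L<\ell(0)$.

*Step 1: the value on bounded sets.* Lemma A.4 gives $\limsup_I\mathbb EF(Z^t)\le\mathcal L+o_t(1)$. Conversely, its two subgradient relations show that every $Z$ with $\|Z\|\le r$ satisfies

$$F(Z)\ge\operatorname{av}\ell(Y\circ Z^t)+\beta\nu(\tilde Z^t)-\|\Lambda^t-\tilde\Lambda^t\|(r+\|Z^t\|)-\beta\|Z^t-\tilde Z^t\|.$$

Hence, for every fixed $r$,

$$\liminf_I\ \mathbb E\min_{\|Z\|\le r}F(Z)\ge\mathcal L. \tag{16}$$

*Step 2: removing the bound.* We have no a priori bound on $\|\hat Z\|$. Instead, we show that the large entries of $\hat Z$ carry too little information about $Y$ to lower the loss.

We have $F(\hat Z)\le\ell(0)$, $|z|\le yz+2\ell(yz)$ and $\langle Y,\hat Z\rangle\le s_1(Y)\nu(\hat Z)$. So $\operatorname{av}|\hat Z|\le C_1$ with high probability, for a constant $C_1\ge1+\mathbb E|P|$.

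Let $\mathcal Q(\rho)$ be the set of integer matrices $Q$ with at most $\rho IN$ nonzero entries and $\operatorname{av}|Q|\le2C_1$. Counting supports, signs and magnitudes gives, for fixed $\rho\le1/2$ and large $I$,

$$|\mathcal Q(\rho)|\le\sum_{k\le\rho IN}2^k\binom{IN}k\binom{\lfloor2C_1IN\rfloor}k\le e^{CIN\rho\ln(1/\rho)}. \tag{17}$$

For $j\ge1$, write $\hat Z=B_j+Q_j$. Here $Q_j$ is $\hat Z$ rounded toward zero where $|\hat Z|>2^j$, and is zero elsewhere. Then $Q_j\in\mathcal Q(C_12^{-j})$. Since $\sum_j2^{-j}z^2\mathbf 1\{|z|\le2^j\}\le2|z|$, we also have

$$\sum_j2^{-j}\|B_j\|^2\le3C_1.$$

The harmonic series diverges. So, given $\epsilon>0$ and $j_0$, there is a constant $j_1$ such that some $j\in[j_0,j_1]$ satisfies $\|B_j\|^2\le r_j^2:=\epsilon2^j/j$. Define

$$V_j(Y,Q)=\min_{\|B\|\le r_j}\big\{\operatorname{av}\ell(Y\circ B)+\beta\nu(B+Q)\big\}.$$

For that index, $F(\hat Z)\ge V_j(Y,Q_j)-\ell(-1)C_12^{-j}$, because $|B_j|\le1$ on the support of $Q_j$.

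The function $Q\mapsto\mathbb EV_j(Y,Q)$ is convex. It is even, because $V_j(-Y,-Q)=V_j(Y,Q)$. So it is minimized at $Q=0$, where (16) applies.

For $y=\pm1$, the value $\ell(yb)$ is an affine function of $y$ with slope $O(|b|)$. Thus $V_j(\cdot,Q)$ extends to a concave $O(r_j)$-Lipschitz function. By (F3), it deviates from its mean by more than $\eta$ with probability at most

$$C\exp(-c\eta^2INj2^{-j}/\epsilon).$$

By (17), there are at most $\exp(CINj2^{-j})$ choices of $Q_j$, with $C$ independent of $j$ and $\epsilon$. Choose $\epsilon$ small in terms of $\eta$, and $j_0$ large. A union bound gives $F(\hat Z)\ge\mathcal L-3\eta$ with high probability.

Together with Step 1 and $0\le F(\hat Z)\le\ell(0)$, this proves that $F(\hat Z)\to\mathcal L$ in probability and in mean.

*Step 3: the margins.* Put $J(z,z')=\ell(z)+\ell(z')-2\ell(\frac{z+z'}2)$. Convexity of $\nu$ and optimality of $\hat Z$ give

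$$\operatorname{av}J(Y\circ Z^t,Y\circ\hat Z)\le F(Z^t)-F(\hat Z)=o_t(1).$$

The logistic loss is strictly convex, and $J(z,z')$ increases as $z'$ moves away from $z$. So $J$ is bounded away from zero on each set $\{|z|\le M,\ |z-z'|\ge\epsilon\}$. The limit law of $Y\circ Z^t$ does not depend on $t$, and therefore

$$\operatorname{av}\min(1,|\hat Z-Z^t|)=o_t(1). \tag{18}$$

With Lemma A.4 and (F2), this proves part 2. Since $\ell\ge0$, part 2 implies $\operatorname{av}\ell(Y\circ\hat Z)\ge\mathbb E\ell(P)-o(1)$. Part 1 then gives

$$\nu(\hat Z)\le\mathbb ER+o(1)=\nu(\tilde Z^t)+o(1). \tag{19}$$

*Step 4: the spectrum.* Fix $t\ge1$. The function $Y\mapsto\nu(\tilde Z^t+Q)-\nu(\tilde Z^t)$ is Lipschitz, uniformly in $Q$. By (F2) and (17), there is $\rho_t>0$ such that, with high probability, it is within $1/t$ of $\delta_t(Q)$ for all $Q\in\mathcal Q(\rho_t)$ at once.

Now choose $t'\ge t$ large in terms of $t$ and $\rho_t$, and let $Q$ be $\hat Z-Z^{t'}$ rounded toward zero. By (F2), $\operatorname{av}|Z^{t'}|\to\mathbb E|P|$. So (18) gives $Q\in\mathcal Q(\rho_t)$ with probability $1-o_t(1)$. By (18) and property 3 of Lemma A.4,

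$$\|\hat Z-\tilde Z^t-Q\|=o_t(1).$$

Hence (19) gives $\delta_t(Q)=o_t(1)$, and Lemma A.5 gives $\nu(Q)=o_t(1)$. Therefore

$$\nu(\hat Z-\tilde Z^t)=o_t(1). \tag{20}$$

The eigenvalues of $\Sigma$ are the $s_i(\hat Z)$, so (F1), (F2) and Lemma A.4 prove part 3.

The argument applies to any solution of (5). Since $P$ and $R$ are nondecreasing functions, they are determined by their laws, and the solution is unique.

*Step 5: the rank.* Optimality gives $\hat\Lambda:=-Y\circ\ell'(Y\circ\hat Z)\in\beta\,\partial\nu(\hat Z)$. Consequently, the matrix $\hat X=\hat Z/a+\theta\hat\Lambda/\beta$ has exactly $\operatorname{rank}\hat Z$ values $s_i(\hat X)$ above $\theta$.

Since $\ell'$ is bounded and Lipschitz, (18) gives $\|\hat\Lambda-\tilde\Lambda^t\|=o_t(1)$. Also $X^t=\tilde Z^t/a+\theta\tilde\Lambda^t/\beta$, so (20) gives $\nu(\hat X-X^t)=o_t(1)$. As $S$ has no atom at $\theta$, part 4 follows. ∎

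*Proof of the rank loss in Remark III.2.* Put $q=1/(1+e^P)$. Equations (12) and (13) give

$$\mathbb Eq^2=\mu_1^2+\mu_2^2\ge\beta^2\,\mathbb P(R>0),\qquad \mathbb E[qP]=\mu_1u-\mu_2v=\beta\,\mathbb ER.$$

As a function of $P$, the expression $q^2+qP/2$ has derivative $\frac12q(1-q)(1+e^{-P}-4q-P)$. The last factor is decreasing and vanishes at $P=0$. Hence $q^2+qP/2\le1/4$, and

$$\mathbb P(R>0)\le\frac{1-2\beta\,\mathbb ER}{4\beta^2}.$$

The quantity $\mathbb ER=\lim\nu(\hat Z)$ is nonincreasing in $\beta$. For $\gamma>0$ it is positive at $\beta=1/2$. The bound is therefore below one for all $\beta<1/2$ close enough to $1/2$. ∎

## Appendix D. Proof of Theorem III.3

Since $\|Z\|_*\le\sqrt{IN}\|Z\|_{\max}$, we have $\tau(Y)\le\operatorname{mc}(Y)/\sqrt I$. It suffices to bound $\tau$ from below and $\operatorname{mc}$ from above. Set $\beta=1$.

*Lower bound.* Let $\mathcal L_k\le c(\gamma)$ be the value of (5) for the hinge loss $k(1-z)_+$. If $k>\max(1,c(\gamma))$, Steps 1 and 2 of Appendix C give $\tau(Y)\ge\min F\to\mathcal L_k$.

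By (11), the solutions of these limit problems are bounded in $L^2$. They satisfy $\mathbb E(1-P)_+\le c(\gamma)/k$. A weak limit point is therefore feasible for the problem defining $c(\gamma)$. Lower semicontinuity gives $\mathcal L_k\to c(\gamma)$.

*Upper bound.* Apply Lemma A.4 to the hard loss, so that $Y\circ Z^t\ge1$. The function $\psi(s)=R(s)/s$ is Lipschitz and vanishes near zero. Splitting the singular values of $\tilde Z^t$ evenly gives $\tilde Z^t=A^TB$ with

$$A^TA=\psi[X^t](X^t)^T/\sqrt N,\qquad B^TB=\psi[X^t]^TX^t/\sqrt N.$$

Here $\psi_1=\mathbb ER=c(\gamma)$. Fix $\epsilon>0$. By the last claim of Lemma A.2, all but $o(N)$ of the columns $a_i$ of $A$ and $b_n$ of $B$ satisfy

$$\|a_i\|_2^2\le(c(\gamma)+\epsilon)\sqrt N,\qquad \|b_n\|_2^2\le(c(\gamma)+\epsilon)I/\sqrt N.$$

Set the exceptional vectors to zero and call the product $Z'$. Then $\|Z'\|_{\max}\le(c(\gamma)+\epsilon)\sqrt I$.

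The correction $D=Y\circ(1-Y\circ Z')_+$ makes $Z'+D$ feasible, and $\|D\|\le\|Z^t-\tilde Z^t\|+o(1)$. So, with probability $1-o_t(1)$, at most $\epsilon^2N$ columns of $D$ have Euclidean norm above $\epsilon\sqrt I$. On those columns, replace $Z'+D$ by $Y$.

The norm $\|\cdot\|_{\max}$ does not increase when columns are set to zero. It is also at most the largest column norm, and at most the largest row norm. The triangle inequality gives

$$\operatorname{mc}(Y)\le(c(\gamma)+2\epsilon)\sqrt I+\epsilon\sqrt N$$

with probability $1-o_t(1)$. Let $t\to\infty$ and then $\epsilon\to0$. ∎
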